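\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref,booktabs}

\title{DRESS and the WL Hierarchy:\\ Missing the First Step at Every Deletion Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathsf{D}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\maketitle

\begin{abstract}
$\Delta^k$-DRESS describes a graph by the DRESS fingerprints of its $k$-vertex-deleted subgraphs. It has been conjectured to be at least as strong as the $(k{+}2)$-dimensional Weisfeiler--Leman test. For the original, unweighted DRESS equation we show that it does not even capture $1$-WL. There is a single pair of graphs, distinguished by color refinement, whose $\Delta^k$-DRESS fingerprints coincide for \emph{every} $k$.

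We prove three results. (i) An exact symmetry of the DRESS equation gives $1$-WL-distinguishable pairs on $42k+40$ vertices that defeat all depths up to $k$. (ii) For every fixed $r$, some $1$-WL-distinguishable pair defeats DRESS with $r$ nested rounds of deletion, where each round may remove any number of vertices. (iii) For all fixed $j$ and $r$, some $(j{+}1)$-WL-distinguishable pair defeats $j$-WL with $r$ such rounds. The pairs in (ii) and (iii) are very large and depend on $r$. One pair that worked for all $r$ would disprove the Reconstruction Conjecture.
\end{abstract}

\section{Introduction}

\subsection{Background: DRESS and Deletion}

DRESS \cite{clg,dress} iterates a non-linear map on the edges of a graph and outputs the sorted limiting values. $\Delta^k$-DRESS collects this output over all ways of deleting $k$ vertices. Experiments on Cai--F\"urer--Immerman (CFI) graphs \cite{cfi} led Castrillo Velilla to conjecture that $\Delta^k$-DRESS is at least as strong as $(k{+}2)$-WL \cite{dress,bench}.

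The paper \cite{climb} proposes an induction that removes one vertex at a time. Its base case compares DRESS with $2$-WL. Its step is the \emph{WL-Deck Separation} conjecture: if $(j{+}1)$-WL distinguishes two graphs, then the multisets of $j$-WL classes of their one-vertex-deleted subgraphs differ.

We ask how much of this program survives if far more deletion is allowed and far less is demanded in return.

\subsection{Earlier Lower Bounds}

Qian et al.\ \cite{osan} separated color refinement with individualized vertices from the WL hierarchy. Ra{\ss}mann, Schindling and Schweitzer \cite{rss} proved that, in counting logic with at least two reusable variables, no number of single-use variables makes up for one more reusable variable. A deletion can be simulated by a single-use variable. Their theorem therefore already gives vertex-colored counterexamples to WL-Deck Separation, and to its analogue with any fixed number of deletions. At the other extreme, N\'ydl \cite{nydl} constructed, for every $\varepsilon>0$, non-isomorphic $n$-vertex graphs with the same induced subgraphs on $\lfloor(1-\varepsilon)n\rfloor$ vertices, counted with multiplicity.

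The first kind of bound concerns few deletions and the second concerns many. Neither gives one pair for all depths, or for nested deletions of unrestricted size. Bounds obtained by simulating DRESS inside a counting logic also cannot show that it misses a distinction made by color refinement.

\subsection{Contribution of This Paper}

A \emph{round} of deletion passes from a graph to the multiset of all its induced subgraphs. Rounds can be nested, as the single deletions are in the induction of \cite{climb}. Throughout, DRESS means the original, unweighted equation.

\begin{enumerate}
\item \textbf{(Bounded depth, small graphs.)} For every $k\ge1$ there are graphs with $42k+40$ vertices and maximum degree $11$ that $1$-WL distinguishes and that $\Delta^i$-DRESS does not distinguish for any $i\le k$ (Theorem~\ref{thm:linear}).
\item \textbf{(All depths, DRESS.)} For every $r\ge1$ there is a pair that $1$-WL distinguishes and that DRESS with $r$ rounds does not (Theorem~\ref{thm:main}(a)). The case $r=1$ defeats $\Delta^k$-DRESS for all $k$ at once.
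\item \textbf{(All depths, WL.)} For all $j,r\ge1$ there is a pair that $(j{+}1)$-WL distinguishes and that $j$-WL with $r$ rounds does not (Theorem~\ref{thm:main}(b)).
\end{enumerate}

The proof starts from two subgraphs that the weaker invariant cannot tell apart in any surroundings. We place one of them in a frame that contains a copy of each of its damaged versions. Damaging it then creates a symmetry that hides the difference between our two graphs. The idea that a deletion can create a repeated attachment, which absorbs an odd permutation, appears in Ivanov's construction of graphs with many common cards \cite{ivanov}. The parity gadgets descend from \cite{cfi}.

To gain another round we repeat the construction, so the damaged versions now include damaged frames. The main technical step is to show that color refinement still tells all of these apart.

\section{Preliminaries}

\subsection{The WL Hierarchy}

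Graphs are finite and simple, and $1$-WL is color refinement. Two graphs are $j$-WL-equivalent exactly when they satisfy the same sentences of the counting logic $C^{j+1}$. Equivalently, Duplicator wins the bijective game with $j+1$ pebble pairs \cite{cfi,il,hella}.

A vertex coloring is \emph{equitable} if vertices of the same color have equally many neighbors of each color. We use two standard facts.
\begin{itemize}
\item[(E1)] For $\ell\ge2$, coloring the vertices of $G$ and of $H$ by their $C^\ell$-types gives an equitable coloring of $G\sqcup H$. An equitable coloring stays equitable on a union of color classes, and on a union of components.
\item[(E2)] Suppose that $A\sqcup B$ is colored equitably, and that $A$ and $B$ are connected and share a color. Then they have the same colors, with proportional multiplicities.
\end{itemize}

\subsection{DRESS}

DRESS keeps a positive value on every edge and on a loop at every vertex. Its update is
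\begin{equation}\label{eq:dress}
d'_{uv}=\frac{\sum_{x\in N[u]\cap N[v]}(d_{ux}+d_{xv})}{\|u\|\,\|v\|},
\qquad \|u\|^2=\sum_{x\in N[u]}d_{ux},
\end{equation}
where $N[u]$ is the closed neighborhood. It starts from a constant vector. The update is invariant under scaling, so we take the constant to be $2$. The fingerprint is the sorted vector of limiting edge values.

We do not use the general convergence claim of \cite{dress}. Call $u,v$ \emph{twins} if $N[u]=N[v]$. Call a vector \emph{symmetric} if every transposition of twins preserves it. Call a graph \emph{tame} if each of its triangles contains two twins. Induced subgraphs of tame graphs are tame.

\begin{lemma}\label{lem:unique}
On a tame graph, \eqref{eq:dress} has exactly one positive symmetric fixed point. If the iteration converges from a positive symmetric vector, then this is its limit.
\end{lemma}

\begin{proof}
At a symmetric vector, the update assigns $2$ to every loop and to every edge between twins. A symmetric vector has a single value $d_e$ on the edges between two adjacent twin classes $U,V$, where $e=UV$. By tameness, the ends of such an edge have common closed neighborhood $U\cup V$. Put
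\[
m_e=|U||V|,\qquad c_e=(|U|+|V|)\sqrt{m_e},\qquad T_U=2|U|^2+\sum_{e\ni U}m_ed_e .
\]
Then $\|u\|^2=T_U/|U|$ for $u\in U$, and the remaining fixed point equations are $d_e\sqrt{T_UT_V}=c_e(2+d_e)$. With $h(x)=x\log x-x$, they describe the critical points of
\[
\Phi(d)=\tfrac12\sum_U h(T_U)+\sum_e m_e\bigl(h(d_e)-h(2+d_e)-d_e\log c_e\bigr).
\]
This function is strictly convex and extends continuously to the closed positive orthant. Its derivative in $d_e$ is positive when $d_e$ exceeds a constant, and tends to $-\infty$ as $d_e\to0$. So it has exactly one positive critical point.

The update preserves symmetry. A limit of iterates is therefore a symmetric fixed point, and it is positive because all loops have value $2$.
\end{proof}

Let $\D(G)$ record the order of $G$, the sorted edge values of \emph{every} iterate and, if $G$ is tame, the sorted edge values of the fixed point in Lemma~\ref{lem:unique}. Thus $\D(G)$ determines the DRESS fingerprint and all its finite-time approximations. Our examples for DRESS are all tame.

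\section{Nested Deletion}

All graph invariants below are assumed to record the order of the graph.

\begin{definition}[Rounds of deletion]
For an invariant $I$, put
\[
\Delta^kI(G)=\{\!\{I(G\setminus S):|S|=k\}\!\},\qquad
\Delta^{*}I(G)=\{\!\{I(G\setminus S):S\subseteq V(G)\}\!\}.
\]
Let $I^{(0)}=I$ and $I^{(r+1)}=\Delta^*I^{(r)}$.
\end{definition}

The invariant $\Delta^*I$ determines $\Delta^kI$ for every $k$, including $k=0$. In particular, $I^{(r+1)}$ determines $I^{(r)}$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] There are connected tame graphs $G,H$ that $1$-WL distinguishes and that satisfy $\D^{(r)}(G)=\D^{(r)}(H)$.
\item[(b)] Let $j\ge1$, and let $I$ be the $j$-WL class. There are connected graphs $G,H$ that $(j{+}1)$-WL distinguishes and that satisfy $I^{(r)}(G)=I^{(r)}(H)$.
\end{enumerate}
\end{theorem}

We build these graphs from labeled parts and remove the labels at the end.

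\begin{definition}[Pieces and contexts]
A \emph{piece} is a graph in which some vertices carry a label, called a \emph{role}. Isomorphisms of pieces preserve roles. A \emph{context} is a graph $\K$ with a vertex set $\K_\rho$ for each role $\rho$. The unlabeled graph $\K[A]$ is obtained from $\K\sqcup A$ by joining every vertex of role $\rho$ to all of $\K_\rho$. Pieces $X,Y$ are \emph{$I$-interchangeable} if $I(\K[X])=I(\K[Y])$ for every context $\K$.
\end{definition}

A piece is \emph{rooted} if it is connected and exactly one of its vertices, the root, has a designated root role. A \emph{remnant} of a rooted piece is a connected induced subpiece that contains the root.

\section{An Exact Symmetry of DRESS}

We define two gadgets that can be attached at a vertex $s$. Both have eight \emph{inner} vertices, which form four disjoint edges and are all adjacent to $s$.
\begin{itemize}
\item The \emph{heavy} gadget has four \emph{outer} vertices. They form a clique and are adjacent to all eight inner vertices.
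\item The \emph{light} gadget has sixteen \emph{outer} vertices, four for each inner edge. Each is adjacent only to the two ends of its edge.
\end{itemize}
The gadgets have $12$ and $24$ vertices, and every triangle that meets a gadget contains two twins.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $G^{h}$ and $G^{l}$ be obtained by attaching the heavy and the light gadget at the same vertex $s$ of a graph $G$. At every iteration, the edge values of $G^h$ are those of $G^l$ together with six extra copies of $2$. One graph is tame if and only if the other is, and in that case the same relation holds between their symmetric fixed points.
\end{lemma}

\begin{proof}
Say that vectors on $G^h$ and $G^l$ \emph{correspond} if they agree on $E(G)$ and there are $\alpha,\beta$ such that, in both graphs,
\begin{itemize}
\item loops, inner--inner edges and outer--outer edges have value $2$;
\item edges from $s$ to inner vertices have value $\alpha$;
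\item inner--outer edges have value $\beta$.
\end{itemize}
For an inner vertex $u$ and an adjacent outer vertex $v$, the terms of \eqref{eq:dress} are as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
 & heavy & light\\
\midrule
$\|u\|^2$ & $4+\alpha+4\beta$ & $4+\alpha+4\beta$\\
$\|v\|^2$ & $8+8\beta$ & $2+2\beta$\\
numerator for $uv$ & $6(2+\beta)$ & $3(2+\beta)$\\
numerator for $su$ & $3(2+\alpha)$ & $3(2+\alpha)$\\
gadget edges of value $\alpha,\ \beta,\ 2$ & $8,\ 32,\ 10$ & $8,\ 32,\ 4$\\
\bottomrule
\end{tabular}
\end{center}
In the heavy gadget, both $\|v\|$ and the numerator for $uv$ are doubled, so the new value of $\beta$ is the same. The norms of vertices of $G$ agree, as do the new values on $E(G)$ and the new value of $\alpha$. The twin edges of the gadgets keep the value $2$. Hence the update preserves correspondence. The initial vectors correspond, and the last row of the table gives the first claim.

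The vertices of $G$ have the same closed neighborhoods in $G^h$ and $G^l$, so tameness is the same for both. By uniqueness, the symmetric fixed point of $G^h$ is invariant under all automorphisms. It therefore has the above form, and the corresponding vector on $G^l$ is a symmetric fixed point.
\end{proof}

Consequently, \emph{swapping a heavy gadget at one vertex with a light gadget at another leaves $\D$ unchanged.} This already gives small counterexamples.

\begin{theorem}[Linear-size pairs]\label{thm:linear}
For every $k\ge1$ there are connected tame graphs $G,H$, with $42k+40$ vertices and maximum degree $11$, that $1$-WL distinguishes and that satisfy $\Delta^i\D(G)=\Delta^i\D(H)$ for all $0\le i\le k$.
\end{theorem}

\begin{proof}
\textbf{Construction.} For $0\le t\le k$, take two \emph{sites} $x_t^0,x_t^1$. Take also \emph{track} vertices $(t,a,b)$ with $a,b\in\mathbb F_2$, where $a=0$ if $t=0$ and $b=0$ if $t=k$. Join $(t,a,b)$ to $x_t^{a+b}$ and to the track vertices $(t+1,b,c)$. Add a start vertex, adjacent to a new leaf and to both track vertices with $t=0$. This graph is triangle-free.

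For $z\in\mathbb F_2^{k+1}$, form $G_z$ by attaching a heavy gadget at each $x_t^{z_t}$ and a light gadget at each remaining site. All $G_z$ have the same vertex set, of size $38(k+1)+4k+2$.

If $y$ has even weight, put $\sigma_t=y_0+\dots+y_t$ and $\sigma_{-1}=0$. The map $(t,a,b)\mapsto(t,a+\sigma_{t-1},b+\sigma_t)$ extends to an isomorphism $G_z\to G_{z+y}$. Let $G$ be the graph obtained for even $z$, and $H$ the graph obtained for odd $z$.

\textbf{Equal fingerprints.} Let $|S|=i\le k$. There is an index $t$, depending only on $S$, such that $S$ misses $x_t^0,x_t^1$ and their two gadgets. By Lemma~\ref{lem:exchange}, $\D(G_z\setminus S)=\D(G_{z+e_t}\setminus S)$ for every $z$. Collecting these values over all such $S$ and all even $z$ gives $2^k\cdot\Delta^i\D(G)=2^k\cdot\Delta^i\D(H)$.

\textbf{Separation.} The leaf is the only vertex of degree $1$. The sites are the vertices of degree $9$ or $10$. A site is heavy exactly when it is at distance two from a vertex of degree $11$. The track vertices are the neighbors of sites that have degree at most $5$, and the index $t$ is determined by the distance from the start along the track. All these properties are definable in $C^2$.

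So $C^2$ can say that some track path runs through $t=0,\dots,k$ with each of its vertices adjacent to a heavy site. In $G_z$ this holds exactly when $z$ has even weight.
\end{proof}

\section{Masking a Pair from One More Round}\label{sec:mask}

Fix non-isomorphic rooted pieces $X,Y$ with the same order and the same root role. Let $R_1,\dots,R_m$ consist of the empty piece and one copy of each remnant of $X$ or $Y$ that is not isomorphic to $X$. This list contains $Y$, so $m\ge2$.

\subsection{The Frame}

A \emph{switch} is a piece with an ordered pair of \emph{terminals} of the same role. Isomorphisms of switches preserve this order. We write $\overline P$ for the switch $P$ with the order reversed.

Given switches $P,Q$ with the same terminal role, name the terminals of $P$ as $(a_0,a_4)$ and those of $Q$ as $(a_2,a_6)$. The switch $[P,Q]$ is obtained from $P\sqcup Q$ by adding vertices $a_1,a_3,a_5,a_7$, $b_0,\dots,b_7$ and terminals $(o_0,o_1)$. The new edges are
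\[
a_ia_{i+1},\quad b_ib_{i+1},\quad a_ib_{2i}\quad(i\in\mathbb Z_8),\qquad
o_0b_1,\quad o_0b_5,\quad o_1b_3,\quad o_1b_7 .
\]
The new vertices receive five roles:
\[
\{a_1,a_3,a_5,a_7\},\quad\{b_0,b_4\},\quad\{b_2,b_6\},\quad\{b_1,b_3,b_5,b_7\},\quad\{o_0,o_1\}.
\]
We call the $18$ named vertices a \emph{gate}, and $a_0,a_2,a_4,a_6$ its \emph{inputs}.

The reflection $a_i\mapsto a_{4-i}$, $b_i\mapsto b_{-i}$ exchanges $o_0$ and $o_1$. So does the reflection $a_i\mapsto a_{2-i}$, $b_i\mapsto b_{4-i}$. These two maps give
\begin{equation}\label{eq:gate}
\overline{[P,Q]}\cong[\overline P,Q],\qquad \overline{[P,Q]}\cong[Q,P].
\end{equation}

Let $A$ be a piece with at most one root. Form $P_1(A)$ from $A\sqcup R_1$ by adding two terminals, called \emph{ports}. Join the first port to the root of $A$ and the second to the root of $R_1$, whenever these roots exist. For $2\le i\le m$, put
\[
P_i(A)=[P_{i-1}(A),\,P_{i-1}(R_i)].
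\]
The ports have a new role, and each index $i\ge2$ uses its own five new roles. Finally, form $W^+(A)$ from $P_m(A)$ by adding a new root, with a new root role, adjacent to the first terminal. Form $W^-(A)$ in the same way using the second terminal. The argument $A$ is inserted in exactly one place.

\begin{lemma}\label{lem:frame}
We have $W^+(R_h)\cong W^-(R_h)$ for every $h$, but $W^+(X)\not\cong W^-(X)$.
\end{lemma}

\begin{proof}
First, $P_h(R_h)\cong\overline{P_h(R_h)}$. This is clear for $h=1$, and follows from the second relation in \eqref{eq:gate} otherwise. The first relation in \eqref{eq:gate} carries this property from $P_h(R_h)$ up to $P_m(R_h)$.

For the second claim, let $A,B\in\{X,R_{i+1},\dots,R_m\}$. We show by induction on $i$ that any isomorphism between the underlying pieces of $P_i(A)$ and $P_i(B)$ forces $A=B$ and preserves the order of the terminals. For $i=1$ this holds because neither $A$ nor $B$ is isomorphic to $R_1$.

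For $i>1$, the isomorphism induces a symmetry of the cycle $a_0\dots a_7$. It preserves antipodal pairs, so it maps each of the two constituent switches onto a constituent switch. By induction, $P_{i-1}(A)$ cannot map to $P_{i-1}(R_i)$. Applying the induction hypothesis to both constituents, we get $A=B$, and all four inputs keep their names. The isomorphism is then the identity on the gate.
\end{proof}

\subsection{The Masking Theorem}

\begin{theorem}[Masking]\label{thm:mask}
If $X$ and $Y$ are $I$-interchangeable, then $W^+(X)$ and $W^-(X)$ are $\Delta^*I$-interchangeable. They are non-isomorphic rooted pieces of equal order.
\end{theorem}

\begin{proof}
The last sentence follows from the construction and Lemma~\ref{lem:frame}. For the rest, work in the free abelian group on the isomorphism types $\langle A\rangle$ of pieces. Let $F$ be the set of vertices of $W^\pm(A)$ outside $A$, which does not depend on $A$ or on the sign. Define
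\[
Z(A)=\sum_{T\subseteq V(A)}\langle A\setminus T\rangle,\qquad
\Lambda(A)=\sum_{S\subseteq F}\bigl(\langle W^+(A)\setminus S\rangle-\langle W^-(A)\setminus S\rangle\bigr).
\]
Splitting a deletion set into its parts inside and outside $A$ gives
\begin{equation}\label{eq:split}
Z(W^+(A))-Z(W^-(A))=\sum_{T\subseteq V(A)}\Lambda(A\setminus T).
\end{equation}

\textit{Step 1 (damage cancels).} We claim that $\Lambda(A)=0$ for every induced subpiece $A$ of $X$ or $Y$ with $A\not\cong X$. We use induction on $|V(A)|$. Write $A\cong R_h\sqcup E$, where $E$ consists of the components without a root.

If $E$ is nonempty, then $\Lambda(R_h)=0$ by induction. Since $\Lambda(A)$ arises from $\Lambda(R_h)$ by adding a disjoint copy of $E$ to every term, it is also zero.

If $E$ is empty, the left side of \eqref{eq:split} vanishes by Lemma~\ref{lem:frame}. The terms with $T\ne\emptyset$ vanish by induction. Hence $\Lambda(A)=0$.

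\textit{Step 2 (the intact copy can be exchanged).} By \eqref{eq:split} and Step~1,
\begin{equation}\label{eq:key}
Z(W^+(X))-Z(W^-(X))=\Lambda(X)=\Lambda(X)-\Lambda(Y).
\end{equation}
Fix a context $\K$. Let $\phi$ be the additive map that sends $\langle A\rangle$ to the formal sum of the values $I((\K\setminus U)[A])$ over all $U\subseteq V(\K)$. Then $\phi(Z(A))$ is the multiset $\Delta^*I(\K[A])$.

For fixed $U$, $S$ and sign, the graph $(\K\setminus U)[W^\pm(A)\setminus S]$ equals $\K'[A]$ for a context $\K'$ that does not depend on $A$. Interchangeability therefore gives $\phi(\Lambda(X))=\phi(\Lambda(Y))$. Applying $\phi$ to \eqref{eq:key} completes the proof.
\end{proof}

\section{Color Refinement Reads Every Damaged Frame}

Starting from $X_0,Y_0$, define
\[
X_{s+1}=W^+(X_s),\qquad Y_{s+1}=W^-(X_s),
\]
where the frame at stage $s+1$ is built from the pair $X_s,Y_s$ and uses new roles. We must show that iteration does not also hide the difference from color refinement. We first treat one half of a gate and then argue by induction.

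\subsection{The Square Lemma}

The \emph{square} consists of a cycle $z_0\dots z_7$, two \emph{chords} $z_0z_4$ and $z_2z_6$, and four \emph{axes} $w_0,\dots,w_3$, where $w_i$ is adjacent to $z_i$ and $z_{i+4}$. The parity of a vertex is the parity of its index. A \emph{fragment} is obtained by deleting any vertices and any chords.

The next proof examines pairs of color classes, in the manner of \cite{akrv}.

\begin{lemma}[Square]\label{lem:square}
Let $A,B$ be fragments. Suppose that $A\sqcup B$ has an equitable coloring that separates axes from cycle vertices and even vertices from odd ones, and that each color occurs equally often in $A$ and in $B$. Then every color-preserving bijection from the axes of $A$ to the axes of $B$ extends to a color-preserving isomorphism $A\to B$.
\end{lemma}

\begin{proof}
Isolated vertices form whole color classes, so we discard them. A \emph{cell} is a color class within $A$ or within $B$.

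No cell has size three. Indeed, a vertex has at most two neighbors in any cell. Counting edges shows that a cell adjacent to a cell of size three also has size three. It cannot be the same cell, since chords cannot perfectly match three vertices. So it consists of three cycle vertices of the other parity. But among the four cycle positions of that parity, two have one neighbor in the first cell and the other two have two.

\textbf{Case A (some cell has size four).} This cell consists of all cycle vertices of one parity. By equitability, a cell of cycle vertices of the other parity is an antipodal pair or also has size four.

Either the identity or the rotation $z_i\mapsto z_{i+2}$ therefore maps the cycle vertices of $A$ to those of $B$ and preserves colors. The color of a cycle vertex determines whether it has a chord, whether it has an axis, and the color of that axis. So this map extends to a color-preserving isomorphism.

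Suppose that two axes $w_i,w_{i+2}$ have the same color. Then their cycle neighbors form a cell of size four. The reflection fixing $z_{i+1}$ is a color-preserving automorphism that exchanges these two axes and fixes the other axes. Composing with such reflections yields every required bijection.

\textbf{Case B (all cells have size at most two).} The edges between two cells form an empty graph, a complete bipartite graph, or a perfect matching between cells of size two. Let $M$ be the graph whose vertices are the colors with cells of size two, and whose edges are these matchings. It is the same for $A$ and $B$. A color-preserving bijection is an isomorphism exactly when it respects the matchings. Call a cycle of $M$ \emph{twisted} if following its matchings once around exchanges the two vertices of a cell. We claim:
\begin{enumerate}
\item[(i)] a cycle of $M$ is twisted exactly when it includes cells of cycle vertices of both parities;
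\item[(ii)] no component of $M$ contains two cells of axes.
\end{enumerate}

Call a cell \emph{close} if it has the form $\{z_i,z_{i+2}\}$. A cell of axes can be matched only to close cells of its own parity. If there is no close cell, then (ii) holds. The only possible cycle of $M$ then consists of the four antipodal pairs, and it is twisted.

Now suppose that $\{z_i,z_{i+2}\}$ is a cell. The vertices $z_{i+1},z_{i+3},z_{i+5},z_{i+7}$, if present, have $2,1,0,1$ neighbors in it. So the only other possible two-element cells on the cycle are $\{z_{i+4},z_{i+6}\}$ and $\{z_{i+3},z_{i+7}\}$. In particular, all close cells have the same parity, which proves (ii).

A cycle of $M$ must use two of the three possible connections between the two close cells. The connection through the axes and the connection by chords both take $z_i$ to $z_{i+4}$. The connection through $\{z_{i+3},z_{i+7}\}$ takes $z_i$ to $z_{i+6}$. This proves (i).

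By (i), the same cycles are twisted in $A$ and in $B$. We may therefore choose the bijection freely on one cell in each component of $M$ and propagate it along the matchings. By (ii), we may start with the prescribed bijections on the axes.
\end{proof}

\subsection{The Recognition Lemma}

Give level $0$ to all vertices that come from copies of remnants of $X_0$ or $Y_0$. Number the subsequent layers of ports, gates and new roots consecutively, in order of construction. The inputs of a gate keep their earlier level. The role of a vertex, or its lack of one, determines its level.

The \emph{top} vertices of a level are its roots, its ports, or its gate terminals, as appropriate. Edges between different levels join a top vertex to a vertex of the next level. For a top vertex $x$ of level $\ell$, let $L(x)$ be its component in the subpiece induced by the levels at most $\ell$.

\begin{lemma}[Recognition]\label{lem:recognition}
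Let $c$ be an equitable coloring of $X_r\sqcup Y_r$ in which the color of a vertex determines its role, or that it has none. Consider the following statement about top vertices $x,y$:
\[
\text{if $c(x)=c(y)$, then some isomorphism $L(x)\to L(y)$ maps $x$ to $y$.}
\]
If this statement holds at level $0$, then it holds at every level.
\end{lemma}

\begin{proof}
We use induction on the level. If $x$ is a port or a new root, it has at most one lower neighbor $x'$. Then $L(x)$ is $x$ alone or $x$ attached to $L(x')$, and the claim follows from equitability and induction. So let $x,y$ be gate terminals with $c(x)=c(y)$.

\textit{Step 1 (contracting the lower levels).} Let $B_x$ be the subgraph of $L(x)$ induced by the vertices of the gate of $x$. Add a chord between two of its inputs $u,u'$ whenever $L(u)=L(u')$. Such inputs are terminals of the same switch, so they are antipodal. The graph $B_x$ is connected. Define $B_y$ in the same way.

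We check that $c$ is equitable on $B_x\sqcup B_y$. For the original edges this follows from (E1). By induction, the color of an input $u$ determines whether $L(u)$ contains a second input $u'$. By (E2), it determines the set $\{c(u),c(u')\}$, and hence $c(u')$. So the chords are equitable as well.

Each of $B_x,B_y$ is a union of two fragments. The \emph{outer} fragment has $z_i=b_i$, $w_1=o_0$ and $w_3=o_1$, and has no even axes or chords. The \emph{inner} fragment has $z_i=a_i$ and $w_i=b_{2i}$. The two fragments share exactly the vertices $b_i$ with $i$ even.

\textit{Step 2 (equal multiplicities).} By (E2), the color multiplicities in $B_x$ and $B_y$ are proportional. Suppose that they are unequal. By symmetry, we may assume that $B_x$ has one terminal and $B_y$ has two. Every role then occurs twice as often in $B_y$ as in $B_x$. We use the following observation in both the inner and the outer fragment.

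\begin{quote}
$(*)$ If $B_y$ has an axis of one parity, then each cycle vertex of the other parity has at most one neighbor among the cycle vertices of the first parity.
\end{quote}

To see this, note that $B_y$ has both axes of the first parity and $B_x$ has exactly one. Every cycle vertex of that parity is adjacent to an axis in $B_y$, and hence also in $B_x$. In $B_x$ these vertices therefore lie in one antipodal pair. This gives $(*)$ in $B_x$, and equitability transfers it to $B_y$.

Both terminals of $B_y$ have neighbors. A neighbor of $o_0$ and a neighbor of $o_1$ are at distance two on the full outer cycle. By $(*)$, the vertex between them is missing. Each role occurs an even number of times in $B_y$, so one of the roles $\{b_0,b_4\}$ and $\{b_2,b_6\}$ is missing entirely.

Also by $(*)$, no path in the outer fragment joins $o_0$ to $o_1$. Since $B_y$ is connected, its inner fragment must contain a path between two axes. These have the same parity, and the axes of the other parity are missing. Apply $(*)$ to the inner fragment.
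\begin{itemize}
\item If the two axes are even, then every odd $a_i$ has degree at most one. Chords join only neighbors of the same axis. So there is no such path.
\item If the two axes are odd, then, as above, an input lying between their neighbors is missing. So $B_y$ has at most two inputs, and $B_x$ has at most one. There is no chord in $B_x$, and hence none in $B_y$. Every input has degree at most one, and again there is no such path.
\end{itemize}
This contradiction shows that the multiplicities are equal.

\textit{Step 3 (building the isomorphism).} Choose a color-preserving bijection of the terminals with $x\mapsto y$. Lemma~\ref{lem:square} extends it to the outer fragments. This gives a color-preserving bijection on the inner axes, which Lemma~\ref{lem:square} extends to the inner fragments. We obtain a color-preserving isomorphism $\psi:B_x\to B_y$ that respects chords.

For each lower component of $L(x)$, choose an input $u$ in it. By induction, there is an isomorphism $L(u)\to L(\psi u)$ with $u\mapsto\psi u$. If $L(u)$ has a second input, this isomorphism agrees with $\psi$ there too, because it preserves roles. These maps combine with $\psi$ to give the required isomorphism $L(x)\to L(y)$.
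\end{proof}

\section{Proof of the Main Theorem}

\subsection{The Starting Pairs}

We need non-isomorphic, interchangeable rooted pieces $X_0,Y_0$ of equal order. We also need their remnants to be recognizable, so that Lemma~\ref{lem:recognition} applies. Below we assume that roles are definable in $C^2$; this is arranged in Section~\ref{sec:assembly}.

\textbf{Part (a).} Take adjacent vertices $s,s'$ with distinct roles, and let $s$ be the root. In $X_0$, attach a heavy gadget at $s$ and a light gadget at $s'$. In $Y_0$, do the opposite. Gadget vertices have no role. These pieces are non-isomorphic and have $38$ vertices each. They are $\D$-interchangeable by Lemma~\ref{lem:exchange}.

The $C^2$-type of the root of a remnant determines whether $s'$ is present and, if so, its type. It remains to recognize what is left of the gadget at $s$ or $s'$. The inner vertices are the neighbors without a role, and the outer vertices are the further vertices without a role. Degrees reveal whether every outer vertex is adjacent to all inner vertices.
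\begin{itemize}
\item If so, the gadget is the join of a graph of maximum degree at most one with a clique or an independent set. It is determined by the numbers of inner and outer neighbors of its vertices.
\item If not, it comes from a light gadget. It is determined by listing, for each inner vertex, whether it has an inner neighbor and how many outer neighbors it has.
\end{itemize}
All this information is given by the $C^2$-type. So the type of the root determines the remnant.

\textbf{Part (b).} Let $n=j+2$. We use the CFI pair over $K_n$ \cite{cfi}. For $i\in\{1,\dots,n\}$, let $\Gamma_i$ be the set of even-weight binary vectors indexed by the edges of $K_n$ at $i$. Join $u\in\Gamma_i$ to $v\in\Gamma_h$, for $i\ne h$, when they agree on the edge $ih$. Give each $\Gamma_i$ its own role, and add a root adjacent to all these vertices. This is $X_0$. Define $Y_0$ in the same way, but with odd weights in $\Gamma_1$.

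The zero vectors form a clique meeting every $\Gamma_i$ in $X_0$. There is no such clique in $Y_0$, because the total weight of its vectors would be even. Thus $X_0\not\cong Y_0$.

The usual strategy with $n-1$ pebble pairs works in every context. Duplicator maintains a set $J$ of edges of $K_n$ and an index $t$ such that $\Gamma_t$ is unpebbled. Flipping the coordinates in $J$ matches the pebbles and maps each $\Gamma_i$ with $i\ne t$ to its counterpart, but gives the wrong parity on $\Gamma_t$. Initially $J=\emptyset$ and $t=1$.

When Spoiler lifts a pebble, some other $\Gamma_{t'}$ is unpebbled. Duplicator uses $J\triangle\{tt'\}$ on $\Gamma_t$, uses $J$ on the other $\Gamma_i$, and fixes the root and the context. If Spoiler plays in $\Gamma_t$, she replaces $(J,t)$ by $(J\triangle\{tt'\},t')$. Flips preserve adjacency, so she wins. Hence $X_0,Y_0$ are interchangeable for $j$-WL.

We next show that the $C^n$-type of the root determines a remnant. If at most one $\Gamma_i$ is nonempty, the remnant is a star and the claim is clear. Otherwise choose a vertex $p_i$ in each nonempty $\Gamma_i$. For $u\in\Gamma_i$ and $v\in\Gamma_h$, comparing the coordinate $ih$ shows that $uv$ is an edge exactly when an even number of the pairs $up_h$, $p_hp_i$, $p_iv$ are non-edges.

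The remnant is therefore determined by the graph on the $p_i$ and, for each $i$, the number of vertices of $\Gamma_i$ with each adjacency pattern to the $p_h$, $h\ne i$. A formula with $n$ variables can express these data. It releases the variable for the root after choosing the first $p_i$, and reuses the variable for $p_i$ when counting in $\Gamma_i$. Two vertices lie in the same remnant when they have a common neighbor with the root role. This can be said by reusing a third variable, and $n\ge3$.

\subsection{Assembly}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $I=\D$ and $\ell=2$ in part (a). Take $I$ to be the $j$-WL class and $\ell=j+2$ in part (b). By $r$ applications of Theorem~\ref{thm:mask}, the pieces $X_r,Y_r$ are non-isomorphic and $I^{(r)}$-interchangeable.

Let $N=|V(X_r)|$, and number the roles that occur as $1,\dots,q$. Let $\K$ be the context with one \emph{hub} $h_\rho$ for each role $\rho$, where $h_\rho$ has $2\rho N$ pendant leaves and $\K_\rho=\{h_\rho\}$. Put $G=\K[X_r]$ and $H=\K[Y_r]$. These graphs are connected, and $I^{(r)}(G)=I^{(r)}(H)$.

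Each hub is identified by its degree. The added leaves are the neighbors of hubs that have degree one. So $C^2$ defines the vertex sets of the pieces and all their roles. By (E1), the $C^\ell$-types restrict to an equitable coloring of $X_r\sqcup Y_r$. We have checked the level-$0$ hypothesis of Lemma~\ref{lem:recognition} for this coloring.

Since $X_r\not\cong Y_r$, the lemma shows that their roots have different types. Each is the only vertex of its graph with that role. Hence $C^\ell$ distinguishes $G$ from $H$, and so does $(\ell-1)$-WL.

Finally, in part (a) every role is an independent set, and adding ports, gates and roots creates no triangle. Every triangle thus meets a gadget and contains two twins. So $G$ and $H$ are tame.
\end{proof}

\begin{remark}[The dependence on $r$]\label{rem:rc}
The Reconstruction Conjecture says that a graph with at least three vertices is determined by its multiset of one-vertex-deleted subgraphs. Both $\D$ and $j$-WL identify all graphs with at most two vertices. If the conjecture holds, induction shows that $I^{(r)}$ identifies all graphs with at most $r+2$ vertices. So a pair satisfying Theorem~\ref{thm:main} for all $r$ at once would disprove it.

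If $I^{(r+1)}$ and $I^{(r)}$ distinguished the same pairs, then so would all later invariants in the sequence. Under the Reconstruction Conjecture, Theorem~\ref{thm:main} therefore shows that every additional round is strictly stronger.
\end{remark}

\section{Discussion}

\paragraph{The proposed induction.} Theorem~\ref{thm:linear} refutes the base case and the conclusion of \cite[Theorem~6]{climb}, the latter for every $k$. It also refutes the dominance conjecture of \cite{dress,bench}, read as a statement about all graphs. The collisions are exact at every iteration, so higher numerical precision cannot remove them. Theorem~\ref{thm:main}(b) shows that WL-Deck Separation stays false when its single deletion is replaced by any fixed number of unrestricted rounds.

We do not refute the statement that $\Delta^k$-DRESS separates the CFI pair over $K_{k+3}$ \cite[Theorem~11]{climb}. Its proof there, however, assumes the general comparison with $(k{+}1)$-WL at the previous depth, which is false.

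\paragraph{What survives.} The lengths of the fingerprints at depths $0$ and $1$ give the degree sequence. So the first iteration of color refinement is captured, although its stable coloring is not.

\paragraph{Other variants and subgraph GNNs.} Part (a) is specific to the Original-DRESS fingerprint. Recording the vertex norms, for example, would distinguish our two gadgets. Part (b) applies to every base invariant that some $j$-WL determines. With $j=1$ it covers the reconstruction GNNs studied in \cite{cotta,akv}, even when subgraphs of all sizes are used and the construction is nested a fixed number of times.

\paragraph{Open questions.}
\begin{enumerate}
\item Each application of Theorem~\ref{thm:mask} may increase the order doubly exponentially. Does Theorem~\ref{thm:main} hold with graphs of order polynomial in $j$ and $r$?
\item Does $\Delta^*\D$ determine the second iteration of color refinement?
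\end{enumerate}

\section{Conclusion}

For Original-DRESS, no choice of deletion depths guarantees the power of even $1$-WL, and neither does any fixed number of nested rounds. For $j$-WL, no fixed number of rounds guarantees the power of $(j{+}1)$-WL. Removing the bound on the number of rounds from either lower bound would require a counterexample to the Reconstruction Conjecture.

\begin{thebibliography}{99}
\bibitem{akrv} V.~Arvind, J.~K\"obler, G.~Rattan and O.~Verbitsky. Graph isomorphism, color refinement, and compactness. \emph{Computational Complexity} 26, 2017.
\bibitem{akv} V.~Arvind, J.~K\"obler and O.~Verbitsky. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.
\bibitem{cfi} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4):389--410, 1992.
\bibitem{clg} E.~Castrillo, E.~Le\'on and J.~G\'omez. Dynamic structural similarity on graphs. arXiv:1805.01419, 2018.
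\bibitem{dress} E.~Castrillo Velilla. DRESS: A continuous framework for structural graph refinement. arXiv:2602.20833, 2026.
\bibitem{climb} E.~Castrillo Velilla. DRESS and the WL hierarchy: Climbing one deletion at a time. arXiv:2602.21557, 2026.
\bibitem{bench} E.~Castrillo Velilla. Breaking hard isomorphism benchmarks with DRESS. arXiv:2603.18582, 2026.
\bibitem{cotta} L.~Cotta, C.~Morris and B.~Ribeiro. Reconstruction for powerful graph representations. \emph{NeurIPS}, 2021.
\bibitem{hella} L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation} 129(1):1--19, 1996.
\bibitem{il} N.~Immerman and E.~Lander. Describing graphs: A first-order approach to graph canonization. In \emph{Complexity Theory Retrospective}, pages 59--81, 1990.
\bibitem{ivanov} S.~Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.
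\bibitem{nydl} V.~N\'ydl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. \emph{Discrete Mathematics} 108:373--377, 1992.
\bibitem{osan} C.~Qian, G.~Rattan, F.~Geerts, C.~Morris and M.~Niepert. Ordered subgraph aggregation networks. \emph{NeurIPS}, 2022.
\bibitem{rss} S.~Ra{\ss}mann, G.~Schindling and P.~Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944, 2024.
\end{thebibliography}

\end{document}
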